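# Stochastic Greedy for Non-monotone Submodular Maximization: A 0.382 Ceiling and Nearly Exact Ratios for Large Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic greedy algorithm (SG) selects up to $k$ of $n$ elements by repeatedly taking the best of about $\frac nk\lambda$ random candidates, where $\lambda=\ln\frac1\epsilon$. Sakaue (2020) showed that SG with $\epsilon\approx1/2$ is almost a $1/4$-approximation in expectation for non-negative, possibly non-monotone submodular functions. We study how far this can be improved, for fixed $\epsilon$ as $k\to\infty$ and $n/k\to\infty$. We construct instances showing that the worst-case ratio is at most $0.345$ for $\epsilon=1/2$ and at most $0.382$ for every $\epsilon$, and we prove that $\epsilon=1/\mathrm e$ achieves $0.298$. For every $\epsilon\le0.1$, we determine the ratio to be $\lambda^{-\lambda/(\lambda-1)}$ up to an additive $1.6\epsilon^2$. We also show that the worst-case probability of obtaining an $\eta$-fraction of the optimum tends to exactly $(1-\epsilon^2)/2$ as $\eta\to0$. Finally, SG with a suitable sample size is a $0.257$-approximation for all $n$ and $k$, which answers a question of Sakaue.

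## 1 INTRODUCTION

We study the problem
$$
\underset{S\subseteq V}{\text{maximize}}\quad f(S)\qquad\text{subject to}\quad |S|\le k,
$$
where $|V|=n$ and $f$ is a non-negative submodular function given by a value oracle.

The stochastic greedy algorithm (SG) of Mirzasoleiman et al. (2015) runs for $k$ iterations. Each iteration takes the best element of a random sample of size $\lceil\frac nk\lambda\rceil$, where
$$\lambda:=\ln(1/\epsilon).$$
For monotone $f$, SG achieves $1-1/\mathrm e-\epsilon$ with about $n\lambda$ queries.

Sakaue (2020) observed that the sampling also protects SG against non-monotonicity, since no element is too likely to be chosen. For $\epsilon\ge1/\mathrm e$ and $n\gg k$, this gives a ratio of almost $\epsilon(1-\epsilon)$, which is $1/4$ at best. A modified SG, which simulates dummy elements, achieves $\frac14(1-\delta)^2$ without assuming $n\gg k$.

That analysis comes with no hard instance. It also gives no guarantee for small $\epsilon$, although $\epsilon=0.01$ produced the better objective values in Sakaue's experiments, where it was used as a heuristic. We ask what the true worst-case ratio $\rho(\epsilon)$ of SG is.

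**Table 1: Bounds on $\rho(\epsilon)$, for Fixed $\epsilon$ as $k\to\infty$ and $n/k\to\infty$.**

| $\epsilon$ | Sakaue (2020) | Our guarantee | Our upper bound |
|---|---|---|---|
| $\epsilon\to1$ | $\epsilon(1-\epsilon)$ | | $\epsilon(1-\epsilon)+O((1-\epsilon)^3)$ |
| $1/2$ | $0.25$ | $0.288$ | $0.345$ |
| $1/\mathrm e$ | $0.232$ | $0.298$ | $1/\mathrm e$ |
| $\epsilon\le0.1$ | none | $\lambda^{-\lambda/(\lambda-1)}-1.6\epsilon^2$ | $\lambda^{-\lambda/(\lambda-1)}$ |
| $0.01$ | none | $0.1420$ | $0.1422$ |
| best $\epsilon$ | $0.25$ | $0.298$ | $0.382$ |

### 1.1 Our Contribution

The first three results concern fixed $\epsilon$ with $k\to\infty$ and $n/k\to\infty$. In this regime, modified SG with any fixed $\delta$ coincides with SG. All results hold for every tie-breaking rule.

- **A ceiling.** No choice of $\epsilon$ gives a ratio above $0.382$, and $\epsilon=1/2$ gives at most $0.345$ (Theorem 2). As $\epsilon\to1$, Sakaue's bound is tight to second order (Theorem 3).

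- **The ratio for large samples.** For every $\epsilon\le0.1$,
$$\lambda^{-\lambda/(\lambda-1)}-1.6\epsilon^2\le\rho(\epsilon)\le\lambda^{-\lambda/(\lambda-1)}$$
(Theorems 1 and 4). The ratio thus decays like $1/\ln\frac1\epsilon$, whereas the formula $\epsilon(1-\epsilon)$ would suggest linear decay. The same analysis gives $\rho(1/\mathrm e)\ge0.298$.

- **The exact success probability.** The worst-case probability of obtaining an $\eta$-fraction of the optimum tends to $(1-\epsilon^2)/2$ as $\eta\to0$ (Theorem 6). For $\epsilon=1/2$, SG can return an almost worthless set with probability $5/8$, and this is the worst possible.

- **No modification is needed.** For all $1\le k\le n$, SG with a suitable sample size achieves $0.257$ and evaluates at most $n\ln2+k$ marginal gains (Theorem 5). Sakaue (2020, Section 4.1) asked whether a parameter like $\delta$ can be avoided.

We do not determine $\sup_\epsilon\rho(\epsilon)$ exactly. Our results place it between $0.298$ and $0.382$.

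### 1.2 Related Work

The standard greedy algorithm has no constant ratio for non-monotone objectives (Pan et al., 2014). Random greedy achieves $1/\mathrm e$ (Buchbinder et al., 2014), and a sampling version comes arbitrarily close to this with $O(n)$ queries (Buchbinder et al., 2017). Combinatorial algorithms guided by local search achieve about $0.385$ (Chen et al., 2024; Tukan et al., 2024), and $0.401$ is possible in polynomial time (Buchbinder and Feldman, 2024). Our ceiling shows that tuning $\epsilon$ cannot make SG match these algorithms.

General hardness results also apply to SG. They include the $0.478$ bound of Qi (2022) and the query lower bounds of Li et al. (2022) and Peng and Rubinstein (2025). We know of no earlier hard instance for SG on non-monotone objectives that tracks the sample size.

The closest construction is that of Buchbinder and Feldman (2018), who showed that their derandomized random greedy achieves no more than $1/\mathrm e+O(1/k)$. Their function has the form $x(1-y)+(1-x)g(y)$, and Section 3.1 borrows this form. In their instance, one class of elements both attracts the algorithm and damages the optimum. We give these roles to two classes of very different sizes, which SG consumes at different rates.

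Our guarantees refine the arguments of Buchbinder et al. (2014) and Sakaue (2020). We track SG on the hard instances by the differential equation method (Wormald, 1995). High-probability guarantees for monotone objectives were studied by Hassidim and Singer (2017).

### 1.3 Notation and Definitions

We write $f_X(Y):=f(X\cup Y)-f(X)$ and $[x]_+:=\max\{x,0\}$. A function is submodular if $f_X(a)$ is non-increasing in $X\not\ni a$. We let $A^*$ be an optimal solution and assume $f(A^*)>0$. With $A_k$ denoting the output of SG, we define
$$
\rho(\epsilon):=\lim_{K\to\infty}\ \inf\left\{\frac{\mathbb E[f(A_k)]}{f(A^*)}\ :\ k\ge K,\ n\ge Kk,\ f\text{ non-negative submodular}\right\}.
$$
Terms $o(1)$ refer to this limit and are uniform in $f$. An upper bound on $\rho(\epsilon)$ also bounds the worst case over all instances.

### 1.4 Organization

Section 2 reviews SG. Section 3 presents the hard instances, and Section 4 proves the guarantees. Section 5 treats the success probability, and Section 6 concludes. A concentration argument and a numerical check are given in the appendix.

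## 2 STOCHASTIC GREEDY AND BASIC ESTIMATES

Unless stated otherwise, the sample size is $s=\lceil\frac nk\lambda\rceil$.

> **Algorithm 1: Stochastic Greedy (SG)**
>
> Set $A_0=\emptyset$. For $i=1,\dots,k$:
> 1. Draw a uniformly random $s$-element subset $R_i$ of $V\setminus A_{i-1}$.
> 2. Let $a_i\in R_i$ maximize $f_{A_{i-1}}(a_i)$.
> 3. If this gain is positive, set $A_i=A_{i-1}\cup\{a_i\}$. Otherwise set $A_i=A_{i-1}$.
>
> Return $A_k$.

Let $\psi(\mu):=1-\mathrm e^{-\lambda\mu}$. Condition on the first $i-1$ iterations, and let $C\subseteq V\setminus A_{i-1}$ have $j\le2k$ elements. The sample misses $C$ with probability $\prod_{l<j}(1-\frac{s}{N-l})$, where $N=|V\setminus A_{i-1}|$. Each factor lies between $1-\frac{s}{n-3k}$ and $1-\frac\lambda k$. Hence
$$
\psi(j/k)\le\Pr[R_i\cap C\ne\emptyset]\le(1+o(1))\,\psi(j/k).\tag{1}
$$
A single element is sampled with probability between $\lambda/k$ and $(1+o(1))\lambda/k$, so every $a\in V$ satisfies
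$$
\Pr[a\in A_i]\le1-\mathrm e^{-\lambda i/k}+o(1).\tag{2}
$$
Such a bound is useful because of the following lemma.

**Lemma 1** (Buchbinder et al., 2014, Lemma 2.2). *Let $g$ be non-negative and submodular. If a random set $S$ contains each element with probability at most $p$, then $\mathbb E[g(S)]\ge(1-p)g(\emptyset)$.*

We always apply it to $g(S)=f(A^*\cup S)$.

Let $G_i$ be the expected gain of iteration $i$, given the earlier iterations. Define
$$M_i:=\sum_{a\in A^*}[f_{A_{i-1}}(a)]_+\ \ge\ f_{A_{i-1}}(A^*).$$
Concavity gives $\psi(\mu)\ge(1-\epsilon)\mu$ on $[0,1]$. Applying (1) to the elements of $A^*$ whose gain exceeds $\theta$, we recover the usual estimate
$$
G_i=\int_0^\infty\Pr\Big[\max_{a\in R_i}f_{A_{i-1}}(a)>\theta\Big]\,\mathrm d\theta\ \ge\ \frac{1-\epsilon}{k}M_i.\tag{3}
$$

We also need to know how quickly SG consumes a class of elements that it prefers to all others. The solution of $m'=-\psi(m)$ with $m(0)=1$ is
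$$
m(t)=\frac1\lambda\ln\left(1+(\mathrm e^\lambda-1)\mathrm e^{-\lambda t}\right).\tag{4}
$$

**Lemma 2.** *Fix $C\subseteq V$ with $|C|=k$ or $|C|=\lfloor\sqrt k\rfloor$. Let $\mu(t)=m(t)$ in the first case and $\mu(t)=\mathrm e^{-\lambda t}$ in the second. Call an iteration a hit if its sample meets $C$. With probability $1-o(1)$, the following hold for all $i\le j\le k$.*

*(a) If SG adds an element of $C$ in all but $r$ of the hits among the first $i$ iterations, then*
$$|C\setminus A_i|/|C|=\mu(i/k)+O(r/|C|)+o(1).$$

*(b) Iterations $i+1,\dots,j$ contain at most $(\lambda\frac{j-i}{k}+o(1))|C|$ hits.*

The proof is in Appendix A.

## 3 HARD INSTANCES

Throughout this section, $n=k^2$ and $\ell=\lfloor\sqrt k\rfloor$. The first two instances contain a set $X$ of $k$ valuable elements and a disjoint set $Y$ of $\ell$ harmful elements. For $S\subseteq V$, we write
$$x=|S\cap X|/k,\qquad y=|S\cap Y|/\ell.$$
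Because $Y$ is small, SG can take a constant fraction of it in only $o(k)$ additions.

### 3.1 Upper Bound of $\lambda^{-\lambda/(\lambda-1)}$

Let $u$ solve $u'(t)=[\mathrm e^{-\lambda t}-u(t)]_+$ with $u(0)=0$. Then $u$ is non-decreasing. Consequently $u'$ is non-increasing, Lipschitz, and at most $1$.

Put $t^*=\frac{\ln\lambda}{\lambda-1}$, taking limits when $\lambda=1$. For $t\le t^*$,
$$
u(t)=\int_0^t\mathrm e^{-(t-r)-\lambda r}\,\mathrm dr=\frac{\mathrm e^{-t}-\mathrm e^{-\lambda t}}{\lambda-1}.\tag{5}
$$
This expression is maximized at $t^*$, after which $u$ stays equal to $\mathrm e^{-\lambda t^*}$. We have $t^*\le1$ exactly when $\lambda\ge1$.

**Theorem 1.** *For every $\epsilon\in(0,1)$,*
$$
\rho(\epsilon)\le u(1)=\begin{cases}\lambda^{-\lambda/(\lambda-1)}&\text{if }\lambda>1,\\ 1/\mathrm e&\text{if }\lambda=1,\\ (\mathrm e^{-\lambda}-\mathrm e^{-1})/(1-\lambda)&\text{if }\lambda<1.\end{cases}
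$$

*Proof.* The remaining elements $Z=V\setminus(X\cup Y)$ serve as decoys that always look slightly better than $X$. Fix $\eta\in(0,1)$, and put $z=|S\cap Z|/k$ and $g(z)=u(z)+\eta z$. Define
$$
f(S)=x(1-y)+(1-x)g(z)+\frac{2\ell}{k}y.
$$
This function is non-negative, and $f(X)=1$. The marginal gains, multiplied by $k$, are
$$
X:\ 1-y-g(z),\qquad Y:\ 2-\frac{k}{\ell}x,\qquad Z:\ (1-x)\,k\big(g(z+\tfrac1k)-g(z)\big).
$$
Since $g$ is increasing and concave, each is non-increasing in $x$, $y$, and $z$. Thus $f$ is submodular.

For large $k$ we have $s\ge2$, so a sample misses $Z$ with probability at most $(\frac{2k}{n-k})^2=O(k^{-2})$. With probability $1-o(1)$, therefore, every sample meets $Z$ and the conclusion of Lemma 2 holds for $Y$.

On this event, we claim that SG never adds an element of $X$, and that it adds an element of $Y$ whenever one is sampled. Suppose this holds for the first $i$ iterations. At $A_i$ we then have $x=0$ and $z\le i/k$, and Lemma 2(a) gives $1-y\le\mathrm e^{-\lambda z}+o(1)$. The scaled gains are now as follows:

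- elements of $Y$ have gain $2$;
- elements of $Z$ have gain $u'(z)+\eta+o(1)$, which lies in $(0,2)$;
- elements of $X$ have gain at most $\mathrm e^{-\lambda z}-u(z)+o(1)\le u'(z)+o(1)$.

So SG strictly prefers $Y$ to $Z$ and $Z$ to $X$, which proves the claim for iteration $i+1$.

On this event, the output has value at most $g(1)+2\ell/k=u(1)+\eta+o(1)$. The complementary event contributes $o(1)$ to the ratio. Letting $\eta\to0$ completes the proof. ∎

### 3.2 Upper Bound of $0.382$ for Every $\epsilon$

For small $\lambda$, decoys help SG, since they give it a gain in every iteration. The next instance has no decoys, so that many iterations are wasted. Define
$$
\alpha=1-m(\tfrac12),\qquad\beta=1-\mathrm e^{-\lambda/2},\qquad\gamma=1-\frac{m(1)}{m(1/2)}.
$$

**Theorem 2.** *If $\lambda\le1$, then*
$$
\rho(\epsilon)\le\alpha+\gamma(1-\alpha-\beta),\tag{6}
$$
*and this bound holds already for directed cut functions. In particular, $\rho(1/2)\le0.345$. Together with Theorem 1, it gives $\rho(\epsilon)\le0.382$ for every $\epsilon\in(0,1)$.*

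*Proof.* Put an arc of weight $\frac1{k\ell}$ from each element of $X$ to each element of $Y$, and a reverse arc of weight $\frac{\alpha}{(1-\alpha)k\ell}$. All other vertices are isolated. The directed cut function is non-negative and submodular, and it equals
$$
f(S)=x(1-y)+\frac{\alpha}{1-\alpha}\,y(1-x)=\alpha+(x-\alpha)\left(1-\frac{y}{1-\alpha}\right).\tag{7}
$$
We have $f(X)=1$. The marginal gains are
$$
X:\ \frac1k\left(1-\frac y{1-\alpha}\right),\qquad Y:\ \frac{\alpha-x}{(1-\alpha)\ell}.
$$
Thus elements of $Y$ are strictly the best while $x<\alpha-\ell/k$, and they are rejected once $x\ge\alpha$.

Since $\psi(\mu)\le\lambda\mu$, we have $\alpha\le\beta<0.4$. Elements of $X$ therefore have positive gain while $y<1/2$.

Assume the conclusions of Lemma 2 for both $X$ and $Y$. Let $T$ be the first iteration after which $y\ge1/2$, or $T=k$ if there is none. Through iteration $T$, SG adds an element of $X$ whenever one is sampled, except in the at most $\ell$ iterations that add an element of $Y$. After $i\le T$ iterations, Lemma 2(a) gives
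$$x=1-m(i/k)+o(1).$$

The derivative $m'$ is bounded away from zero on $[0,1]$. Hence there is $\xi=o(1)$ such that, among these iterations, $Y$ is strictly the best up to iteration $(\frac12-\xi)k$ and is rejected after iteration $(\frac12+\xi)k$. We apply Lemma 2(a) to the first period and Lemma 2(b) to the window between the two periods. For $i\le T$, this yields
$$y=1-\mathrm e^{-\lambda\min\{i/k,\,1/2\}}+o(1).$$

So $y$ stays below $1/2$, and $T=k$. The output satisfies $y=\beta+o(1)$ and $x-\alpha=\gamma(1-\alpha)+o(1)$. Substituting into (7) proves (6).

For $\epsilon=1/2$, we have $\alpha\approx0.22845$, $\beta\approx0.29289$, and $\gamma\approx0.24184$, so the bound is below $0.3443$.

By (5), $u(1)=\max_{t\le1}\int_0^t\mathrm e^{-(t-r)-\lambda r}\,\mathrm dr$, which is non-increasing in $\lambda$. For $\lambda\ge0.93$, Theorem 1 therefore gives
$$\rho(\epsilon)\le\frac{\mathrm e^{-0.93}-\mathrm e^{-1}}{0.07}<0.3811.$$
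Appendix B verifies that (6) is below $0.382$ for all $\lambda\le0.93$. ∎

Both constructions use only $s=(\lambda+o(1))n/k$. The bound $0.345$ thus also covers Sakaue's choice $\epsilon=\frac12+\frac{k-1}{n-k}$.

### 3.3 Tightness of $\epsilon(1-\epsilon)$ for Small Samples

For two elements $a,b$ and $\eta\in(0,1)$, consider the directed cut function
$$
f^\eta_{a,b}(S)=\mathbf 1[a\in S,\ b\notin S]+\eta\,\mathbf 1[b\in S,\ a\notin S].\tag{8}
$$
Both elements initially have positive gain. Once SG takes either one, it rejects the other.

**Theorem 3.** *As $\epsilon\to1$, we have $\rho(\epsilon)=\epsilon(1-\epsilon)+O((1-\epsilon)^3)$.*

*Proof.* Sakaue (2020, Theorem 1) gives $\rho(\epsilon)\ge\epsilon(1-\epsilon)$ for $\epsilon\ge1/\mathrm e$.

For the upper bound, let $f$ be the average of $k$ copies of (8) on disjoint pairs. Its optimal value is $1$. Suppose a fraction $\mu$ of the pairs is untouched. By (1), the next iteration touches a new pair with probability
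$$\psi(2\mu)+o(1)=2\lambda\mu+O(\lambda^2)+o(1),$$
and it adds an element of type $a$ with probability $\psi(\mu)+o(1)$.

The first estimate shows that $\mathbb E[\mu]=1-O(\lambda)-o(1)$ throughout the run. Substituting this back gives $\mathbb E[\mu]=1-2\lambda i/k+O(\lambda^2)+o(1)$ after $i$ iterations. Elements of type $b$ contribute at most $\eta$ in total. By concavity of $\psi$,
$$
\mathbb E[f(A_k)]\le\eta+\int_0^1\psi\big(1-2\lambda t+O(\lambda^2)\big)\,\mathrm dt+o(1)=\eta+\lambda-\tfrac32\lambda^2+O(\lambda^3)+o(1).
$$
Let $\eta\to0$, and note that $\epsilon(1-\epsilon)=\lambda-\frac32\lambda^2+O(\lambda^3)$. ∎

## 4 APPROXIMATION GUARANTEES

From now on, we normalize $f(A^*)=1$.

### 4.1 $(\lambda^{-\lambda/(\lambda-1)}-1.6\epsilon^2)$-approximation for $\epsilon\le0.1$

Estimate (3) loses a factor of $1-\epsilon$ in every iteration. We show that such a loss forces SG to pick elements of $A^*$. As these elements are used up, the possible loss shrinks.

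Define the efficiency of iteration $i$ and a corresponding clock by
$$
\kappa_i=\min\{1,\ kG_i/M_i\},\qquad\Lambda_i=\frac1k\sum_{j\le i}\kappa_j,
$$
with $\kappa_i=1$ if $M_i=0$. Both are determined before iteration $i$, and (3) gives $\kappa_i\ge1-\epsilon$.

**Lemma 3.** *Fix $0<c\le\min\{1,\lambda\}$ and $t\in[0,1]$. Let $d(\mu)=\frac{c}{\psi(\mu)}-\frac1\mu$. Then $d$ is increasing, and with probability $1-o(1)$,*
$$
\Lambda_{\lceil tk\rceil}\ge ct-\int_0^1[d(\mu)]_+\,\mathrm d\mu-o(1).
$$

*Proof.* With $w=\lambda\mu$, we have
$$d(\mu)=c\left(\frac1{1-\mathrm e^{-w}}-\frac1w\right)-\frac{\lambda-c}{w}.$$
The bracket has derivative $w^{-2}-(2\sinh\frac w2)^{-2}>0$, so $d$ is increasing.

Condition on the first $i-1$ iterations. Let $\pi_i$ be the probability that iteration $i$ adds an element of $A^*$. Put $D_i=[d(|A^*\setminus A_{i-1}|/k)]_+$, with $D_i=0$ if $A^*\subseteq A_{i-1}$.

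For $\theta>0$, split the elements with gain above $\theta$ into $P\subseteq A^*$ and $Q\subseteq V\setminus A^*$. Suppose $\mu:=|P|/k>0$, and let $\zeta$ be the probability that $R_i$ misses $Q$. Given that it misses $Q$, the sample is uniform in a smaller pool. It then meets $P$ with probability at least $\psi(\mu)$, in which case SG adds an element of $P$. Hence $\pi_i\ge\zeta\psi(\mu)$. Using $c\mu\le1$, we obtain
$$
\begin{aligned}
\Pr[R_i\cap(P\cup Q)\ne\emptyset]&\ge1-\zeta+\zeta\psi(\mu)\\
&\ge(1-\zeta)c\mu+\zeta\psi(\mu)\\
&=\mu\big(c-\zeta\psi(\mu)d(\mu)\big)\ \ge\ \mu(c-\pi_iD_i).
\end{aligned}
$$
The resulting bound is trivial when $\mu=0$. Integrating over $\theta$ gives $G_i\ge(c-\pi_iD_i)M_i/k$, and therefore
$$\kappa_i\ge c-\pi_iD_i.$$

Let $I_i$ indicate that iteration $i$ adds an element of $A^*$. The sum $\frac1k\sum_{i\le k}(\pi_i-I_i)D_i$ consists of martingale differences of size $O(1/k)$. Its variance is $O(1/k)$, so it is $o(1)$ with probability $1-o(1)$.

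Each time $I_i=1$, the size of $A^*\setminus A_i$ drops by one. Thus
$$
\frac1k\sum_{i\le k}I_iD_i\le\frac1k\sum_{j=1}^k[d(j/k)]_+=\int_0^1[d(\mu)]_+\,\mathrm d\mu+O(1/k).
$$
Summing the bound on $\kappa_i$ proves the lemma. ∎

The clock may be correlated with the damage done to $A^*$. We handle this by applying Lemma 1 at a fixed clock reading instead of a fixed iteration.

**Lemma 4.** *Let $\tau:[0,r^*)\to[0,1)$ be continuous. Suppose $\Pr[\Lambda_{\lceil tk\rceil}>r]=1-o(1)$ for every fixed $r<r^*$ and $t\in(\tau(r),1]$. Then*
$$\rho(\epsilon)\ge\int_0^{r^*}\mathrm e^{-(r^*-r)-\lambda\tau(r)}\,\mathrm dr.$$

*Proof.* Let $\theta_i(r)$ be the fraction of the interval $[\Lambda_{i-1},\Lambda_i]$ that lies below $r$. Define
$$\varphi(r)=f(\emptyset)+\mathbb E\sum_{i=1}^kG_i\theta_i(r).$$
This function is absolutely continuous, and $0\le\varphi(r)\le\mathbb E[f(A_k)]$.

Let $S(r)=A_i$ for the largest $i\le k$ with $\Lambda_i\le r$. Since $\Lambda_i$ is determined before iteration $i$,
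$$\mathbb E[f(S(r))]=f(\emptyset)+\mathbb E\sum_iG_i\mathbf 1[\Lambda_i\le r]\le\varphi(r).$$

We have $kG_i/\kappa_i\ge M_i\ge f_{A_{i-1}}(A^*)$. Moreover, $f_S(A^*)\le f(A^*\setminus S)\le1$ for every $S$. For almost every $r$, it follows that
$$
\begin{aligned}
\varphi'(r)&=\mathbb E\sum_i\frac{kG_i}{\kappa_i}\mathbf 1[\Lambda_{i-1}\le r<\Lambda_i]\\
&\ge\mathbb E[f_{S(r)}(A^*)]-\Pr[\Lambda_k\le r]\ \ge\ H(r)-\varphi(r),
\end{aligned}
$$
where $H(r):=\mathbb E[f(A^*\cup S(r))]-\Pr[\Lambda_k\le r]\ge-1$. Hence
$$\mathbb E[f(A_k)]\ge\varphi(r^*)\ge\int_0^{r^*}\mathrm e^{-(r^*-r)}H(r)\,\mathrm dr.$$

Fix $r<r^*$ and $t\in(\tau(r),1]$. With probability $1-o(1)$, we have $\Lambda_k>r$ and $S(r)\subseteq A_{\lceil tk\rceil}$. By (2) and Lemma 1, $H(r)\ge\mathrm e^{-\lambda t}-o(1)$. So $\liminf H(r)\ge\mathrm e^{-\lambda\tau(r)}$ along any sequence of instances with $k,n/k\to\infty$. Fatou's lemma finishes the proof. ∎

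**Theorem 4.** *(a) If $\epsilon\le0.1$, then $\rho(\epsilon)\ge\lambda^{-\lambda/(\lambda-1)}-1.6\epsilon^2$.*

*(b) If $\epsilon\ge1/\mathrm e$, then, with $m_1=m(1)=\frac1\lambda\ln(2-\epsilon)$,*
$$
\rho(\epsilon)\ge\frac{m_1}{\mathrm e^\lambda-1}\int_{m_1}^1\frac{\mathrm e^{\lambda\mu}-1}{\mu^2}\,\mathrm d\mu.
$$
*In particular, $\rho(1/2)\ge0.288$ and $\rho(1/\mathrm e)\ge0.298$.*

*Proof.* (a) Take $c=1$ in Lemma 3, and let $\Delta=\int_0^1[d(\mu)]_+\,\mathrm d\mu$. Since $\epsilon\lambda\le0.231$, the point $\mu=1-1.4\epsilon$ satisfies
$$\mathrm e^{-\lambda\mu}=\epsilon\,\mathrm e^{1.4\epsilon\lambda}\le1.4\epsilon.$$
Thus $\psi(\mu)\ge\mu$ and $d(\mu)\le0$ at this point. As $d$ is increasing and $d(1)=\frac\epsilon{1-\epsilon}$, we get $\Delta\le\frac{1.4\epsilon^2}{1-\epsilon}\le1.6\epsilon^2$.

Apply Lemma 4 with $\tau(r)=r+\Delta$ and $r^*=t^*$. This is allowed because $t^*<0.65$ and $\Delta\le0.016$. By (5),
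$$
\rho(\epsilon)\ge\mathrm e^{-\lambda\Delta}\lambda^{-\lambda/(\lambda-1)}\ge\lambda^{-\lambda/(\lambda-1)}-\Delta\lambda^{-1/(\lambda-1)}\ge\lambda^{-\lambda/(\lambda-1)}-\Delta.
$$

(b) For each $t$, take $c=\psi(m(t))/m(t)\le\lambda\le1$, so that $d(m(t))=0$. Since $\int_{m(t)}^1\mathrm d\mu/\psi(\mu)=t$, the integral in Lemma 3 equals $ct+\ln m(t)$. With probability $1-o(1)$, therefore,
$$\Lambda_{\lceil tk\rceil}\ge-\ln m(t)-o(1).$$

Apply Lemma 4 with $r^*=-\ln m_1$ and $\tau$ defined by $m(\tau(r))=\mathrm e^{-r}$. Substitute $\mu=\mathrm e^{-r}$. By (4), $\mathrm e^{-\lambda\tau(r)}=\frac{\mathrm e^{\lambda\mu}-1}{\mathrm e^\lambda-1}$, which gives the stated bound.

Its integral equals
$$\lambda\ln\frac1{m_1}+\sum_{j\ge2}\frac{\lambda^j(1-m_1^{j-1})}{j!\,(j-1)}.$$
All terms are positive. Keeping those with $j\le5$ gives a ratio above $0.2880$ for $\lambda=\ln2$ and above $0.2982$ for $\lambda=1$. ∎

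### 4.2 $0.257$-approximation for All $n$ and $k$

This subsection makes no asymptotic assumption. Define
$$h_j(s)=\binom{n-j}{s}\Big/\binom ns,$$
the probability that a random $s$-subset of $V$ misses $j$ given elements.

**Theorem 5.** *Let $1\le k\le n$, and let $s$ be the least positive integer with $h_k(s)\le1/2$. Algorithm 1 with this sample size evaluates at most $n\ln2+k$ marginal gains and satisfies $\mathbb E[f(A_k)]\ge0.257f(A^*)$.*

*Proof.* Since $h_k(s)\le\mathrm e^{-sk/n}$, we have $s\le\lceil\frac nk\ln2\rceil$, which bounds the number of evaluations. Minimality also gives $s\le n-k+1$, so every sample can be drawn. Write $h_j=h_j(s)$ and $v_i=\mathbb E[f(A_i)]$.

A sample meets any $j\le k$ unselected elements with probability at least $1-h_j$. This quantity is concave in $j$, so it is at least $\frac jk(1-h_k)$. As in (3), we get $G_i\ge\frac{1-h_k}{k}M_i$. Also, each element stays outside $A_i$ with probability at least
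$$\prod_{l<i}\Big(1-\frac s{n-l}\Big)=h_i.\tag{9}$$

Suppose an integer $1\le T\le k$ and $p\in[\frac12,\frac34]$ satisfy
$$\frac pT\le\frac{1-h_k}{k}\qquad\text{and}\qquad h_{T-1}\ge1-p.\tag{10}$$
Lemma 1 then gives $v_{i+1}\ge(1-\frac pT)v_i+\frac pTh_i$. The factors in (9) are decreasing, so $h_ih_{T-1-i}\ge h_{T-1}$. The AM–GM inequality and $(1-\frac pT)^{T-1}\ge\mathrm e^{-p}$ now yield
$$
v_k\ge v_T\ge\frac pT\sum_{i<T}\Big(1-\frac pT\Big)^{T-1-i}h_i\ge p\sqrt{\Big(1-\frac pT\Big)^{T-1}h_{T-1}}\ge p\sqrt{(1-p)\mathrm e^{-p}}.
$$
The last expression is log-concave in $p$ and exceeds $0.257$ at both endpoints of $[\frac12,\frac34]$. It remains to satisfy (10).

If $s=1$, then $k\ge n/2$ and $h_j=1-j/n$. Take $T=\lceil n/2\rceil$ and $p=1/2$.

If $s\ge2$, take $T=k$ and $p=\min\{1-h_k,\frac34\}$. As $h_{k-1}\ge h_k$, we only need $h_{k-1}\ge1/4$. We have
$$
h_{k-1}(s)=h_{k-1}(s-1)\Big(1-\frac{k-1}{n-s+1}\Big)\ge h_k(s-1)\Big(1-\frac{k}{n-s+2}\Big)\ge h_k(s-1)^2>\frac14.
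$$
The second inequality holds because $1-\frac k{n-s+2}$ is a factor of $h_k(s-1)=\prod_{l<s-1}(1-\frac k{n-l})$. The last follows from the minimality of $s$. ∎

## 5 EXACT SUCCESS PROBABILITY

Sakaue (2020) notes that a single run of SG can be arbitrarily bad. We determine how often this can happen.

**Theorem 6.** *Fix $\epsilon\in(0,1)$ and $\eta\in(0,\frac14]$, and let $k\to\infty$ and $n/k\to\infty$. Every non-negative submodular $f$ satisfies*
$$\Pr[f(A_k)\ge\eta f(A^*)]\ge\frac{1-\epsilon^2}{2}-O(\sqrt\eta)-o(1),$$
*where the implied constant depends only on $\epsilon$. For a directed cut function with two arcs, this probability equals $\frac{1-\epsilon^2}2+o(1)$.*

*Proof.* For the example, take $f=f^{\eta/2}_{a,b}$ from (8). At least one of $a$ and $b$ is sampled during the run with probability $1-\epsilon^2+o(1)$. The first such sample contains both with probability $o(1)$. Otherwise it contains each with equal probability, and SG succeeds exactly when it contains $a$.

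For the guarantee, call a set $S$ *good* if $f(S)\ge\eta$. Call it *dead* if it is not good and $f(A^*\cup S)\le\sqrt\eta$. Call all other sets *open*. We stop observing SG at its first set that is not open.

Let $P_i$ and $Q_i$ be the probabilities of having stopped by iteration $i$ at a good set and at a dead set, respectively. Put
$$\omega_i=1-P_i-Q_i,\qquad q=\lambda/k,\qquad J_i=q\sum_{j<i}\omega_j.$$

We first bound $Q_i$. Consider the random set that equals the stopped set if we have stopped at a dead set by iteration $i$, and is empty otherwise. It contains each element with probability at most $(1+o(1))J_i$. Lemma 1 gives $\sqrt\eta\,Q_i+(1-Q_i)\ge1-(1+o(1))J_i$, that is,
$$Q_i\le\frac{1+o(1)}{1-\sqrt\eta}J_i.\tag{11}$$

We next bound $P_i$. Consider an iteration before stopping. If some element has gain at least $\eta$, the iteration produces a good set with probability at least $q$. Otherwise, call the iteration *light*. By (3), a light iteration has expected gain at least
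$$\frac{1-\epsilon}{k}(\sqrt\eta-\eta)\ge\frac{(1-\epsilon)\sqrt\eta}{2k}.$$
Each light iteration ends with value below $2\eta$, so light iterations gain at most $2\eta$ in total. Let $L_i$ be the expected number of light iterations among the first $i$. Then $qL_k\le\frac{4\lambda}{1-\epsilon}\sqrt\eta$.

The quantity $\widetilde P_i=P_i+qL_i$ satisfies $\widetilde P_{i+1}-\widetilde P_i\ge q\omega_i$. In particular, $J_i\le\widetilde P_i$. By (11), $\omega_i\ge1-B\widetilde P_i$ for some $B\ge2$ with $B=2+O(\sqrt\eta)+o(1)$. Therefore
$$\widetilde P_{i+1}\ge(1-Bq)\widetilde P_i+q.$$
For large $k$, this gives
$$\widetilde P_k\ge\frac{1-(1-Bq)^k}{B}\ge\frac{1-\epsilon^2}{B}.$$
Subtracting $qL_k$ gives the claimed bound for $P_k$. Since the value of SG never decreases, a run that reaches a good set also returns one. ∎

## 6 CONCLUSION AND DISCUSSION

For fixed $\epsilon$ and $k,n/k\to\infty$, the $1/4$ guarantee of SG can be raised to $0.298$, but not beyond $0.382$. The ratio is now known up to $1.6\epsilon^2$ for $\epsilon\le0.1$, and up to $O((1-\epsilon)^3)$ as $\epsilon\to1$. For every fixed $\epsilon$, there are instances on which more than half of the runs are almost worthless.

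The exact ratio for intermediate $\epsilon$ remains open. In particular, our instances do not decide whether some $\epsilon$ close to $0.4$ lets SG match the $1/\mathrm e$ guarantee of random greedy. They also do not cover sample sizes that change from one iteration to the next.

# Appendix

## A PROOF OF LEMMA 2

Let $\mu_i=|C\setminus A_i|/|C|$, and let $N_i$ count the hits among the first $i$ iterations. Put $F(w)=\psi(w)$ if $|C|=k$, and $F(w)=\lambda w$ otherwise. In both cases, $F$ is $\lambda$-Lipschitz and at most $\lambda$ on $[0,1]$, and $\mu'(t)=-F(\mu(t))$.

By (1), the conditional probability that iteration $i$ is a hit is
$$p_i=\frac{|C|}{k}\big(F(\mu_{i-1})+o(1)\big).$$
The martingale $(N_i-\sum_{j\le i}p_j)/|C|$ has variance $O(1/|C|)$ at time $k$. By Doob's maximal inequality, with probability $1-o(1)$,
$$\frac{N_i}{|C|}=\frac1k\sum_{j<i}F(\mu_j)+o(1)\qquad\text{for all }i\le k.$$
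Since $F\le\lambda$, this proves (b).

Under the hypothesis of (a), every $j\le i$ satisfies $\mu_j=1-N_j/|C|+O(r/|C|)$. Also,
$$\mu(j/k)=1-\frac1k\sum_{l<j}F(\mu(l/k))+O(1/k).$$
Subtracting these relations gives
$$|\mu_j-\mu(j/k)|\le\frac\lambda k\sum_{l<j}|\mu_l-\mu(l/k)|+O(r/|C|)+o(1).$$
The discrete Grönwall inequality proves (a). ∎

## B NUMERICAL PART OF THEOREM 2

We first show that $\alpha$, $\beta$, and $\gamma$ increase with $\lambda$. This is clear for $\beta$. Since $\psi$ increases with $\lambda$, the solution $m(t)$ of $m'=-\psi(m)$ decreases with $\lambda$, so $\alpha$ increases. Finally,
$$-\ln(1-\gamma)=\int_{1/2}^1\frac{\psi(m(t))}{m(t)}\,\mathrm dt.$$
The ratio $\psi(\mu)/\mu$ increases with $\lambda$ and decreases with $\mu$, so $\gamma$ increases as well.

When all three quantities lie in $[0,0.4]$, the expression $\alpha+\gamma(1-\alpha-\beta)$ is non-decreasing in $\alpha$ and $\gamma$ and non-increasing in $\beta$. On an interval $[\lambda_1,\lambda_2]$, we can therefore bound it using $\alpha(\lambda_2)$, $\gamma(\lambda_2)$, and $\beta(\lambda_1)$. The entries below follow from
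$$m(\tfrac12)=\frac1\lambda\ln\Big(1+2\sinh\frac\lambda2\Big),\qquad m(1)=\frac1\lambda\ln(2-\mathrm e^{-\lambda}).$$

| Range of $\lambda$ | $\alpha\le$ | $\gamma\le$ | $\beta\ge$ | Upper bound on (6) |
|---|---|---|---|---|
| $(0,\ 0.60]$ | 0.2073 | 0.2171 | 0 | 0.3794 |
| $[0.60,\ 0.78]$ | 0.2465 | 0.2637 | 0.2591 | 0.3769 |
| $[0.78,\ 0.87]$ | 0.2637 | 0.2850 | 0.3229 | 0.3816 |
| $[0.87,\ 0.91]$ | 0.2708 | 0.2941 | 0.3527 | 0.3816 |
| $[0.91,\ 0.93]$ | 0.2743 | 0.2986 | 0.3655 | 0.3819 |

Every entry in the last column is below $0.382$. ∎
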